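# Aging of the Backoff Process in 802.11: Fairness on Polynomial Time-Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how exponential backoff shares a channel long before it reaches equilibrium. We study the exact Markov chain of $N$ saturated nodes with geometric backoff times, multiplicative factor $m$, a fixed initial attempt probability $q\le 1/m$ and no retry limit, all starting in stage zero. No decoupling is assumed. If $N$ and the observation time $\tau$ grow so that $1-\log N/\log\tau\to\alpha\in(0,1)$, the fraction of busy slots converges to $m^{-\alpha}$. This exceeds the collision probability given by Bianchi's formula for every population.

In this regime the network *ages*: the fraction of nodes that deliver no packet in a time window obeys a log-periodic arcsine law. We also find the limiting distribution of airtime among nodes, where a collided slot is split equally among its participants. For binary backoff, Jain's fairness index of airtime equals $1-\log N/\log\tau$, up to an asymptotic relative error below $2\times10^{-5}$. The moments of the packet counts are expressed through the aggregate throughput profile, which we do not identify.

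## I. Introduction

The performance analysis of 802.11 is largely a theory of equilibrium. Bianchi's fixed point equation [2], [3] supplies a collision probability $\gamma$. Cho and Jiang [1] converted it into a tail exponent $\alpha=-(\log\gamma)/\log m$ of the per-packet backoff, and built on this exponent a dichotomy of time-scales and a theory of short-term fairness. Without a retry limit the fixed point always has $\gamma<1/m$, that is, $\alpha>1$ [1, Lemma 1].

This equilibrium is remote. At the fixed point a typical node sits in a stage of order $N$, where a single backoff is exponentially long in $N$. The wavelet experiments in [1], with forty nodes, discard their first 437 simulated hours. We ask what happens in the discarded period.

**Q1:** *"Which exponent governs a network that is still warming up?"* (to be answered in Theorem 1)

Existing results do not reach this period. Mean field theorems such as [4] fix the number of stages and scale the attempt probabilities as $1/N$. For fixed protocol parameters, Barletta, Borgonovo and Filippini [5], [6] study recurrence, stationary throughput and delay tails. Results on batches [8] and on open systems [9] concern packets that leave after a success.

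The closest work is that of Combes, Mathieu and Bonald [7]. They prove recurrence criteria at fixed $N$ for the chain considered here, and describe an implicit admission control in which only some nodes use the channel for long periods. They also compare simulations with a finite-time mean field approximation. One would like a limit theorem that counts the excluded nodes.

**Q2:** *"What fraction of the nodes is starved in a given time window?"* (to be answered in Theorem 2)

Finally, the Gaussian formulas for short-term fairness [10], [1] make the squared coefficient of variation decay like $1/\zeta$ after $\zeta$ transmissions per node. The heavy-tailed formulas of [1] give a slower power of $\zeta$ for the relative fluctuations. Both rest on independent nodes and finite mean backoff.

**Q3:** *"How long is the short term in the interacting system?"* (to be answered in Theorem 3 and Corollary 1)

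### A. Contributions of this work

Under assumptions A.1–A.3 below (geometric backoff, fixed $q\le1/m$, no retry limit, a cold start and a horizon $\tau$ polynomial in $N$), we prove three principles.

- **Self-tuning principle:** The network selects the exponent $\alpha=1-\log N/\log\tau$, which lies *below* one (Theorem 1).
- **Aging principle:** The stage distribution and the fraction of starved nodes have explicit deterministic limits (Theorem 2).
- **Fairness principle:** The distribution of airtime has an explicit limit, which differs from the one for independent renewal processes. For $m=2$ its Jain index is $\alpha$ to within a relative error of $2\times10^{-5}$ (Theorem 3 and Corollary 1).

To our knowledge, these are the first limit theorems for this transient regime. The main difficulty is that the channel is driven by the few nodes in the lowest stages, whose number does not obey a law of large numbers. We avoid describing these nodes by using inequalities that hold in every configuration.

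Section II sets up the model. Section III finds the exponent, Section IV treats aging, and Section V treats fairness. Two proofs are deferred to the Appendix.

## II. The Backoff Process Revisited

### A. Basic Operation

We use the memoryless model of [1, Section II] and [5]–[7]. Put $q_j:=qm^{-j}$ for $j\in\mathbb Z$.

**A.1** There are $N$ saturated nodes. In slot $t$, node $n$ is in stage $X_n(t)$ and attempts with probability $p_n(t):=q_{X_n(t)}$, independently given the past. A lone attempt succeeds and resets the stage to $0$. Each participant in a collision moves up one stage.

**A.2** The parameters $m>1$ and $0<q\le1/m$ are fixed. There is no highest stage, and $X_n(0)=0$ for all $n$.

**A.3** The time unit is $T=m^k$ with $k$ an integer. Both $N$ and $k$ tend to infinity, and $1-\log N/\log T\to\alpha\in(0,1)$.

From now on
$$\gamma:=m^{-\alpha},\qquad \rho:=m\gamma\in(1,m),\qquad\text{so that } N=\rho^{k+o(k)}.$$

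We fix an arbitrary $b\ge1$ and consider slots in $[0,bT)$. An *interval* $I$ is a set of consecutive such slots. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-C})$ for every $C$. Polynomially many such events may be intersected when their bounds are uniform. Positive constants $c,C$ do not depend on $k$ or $N$, and $k$ is always taken large.

A given node climbs from stage $k$ to stage $k+l$ within the horizon with probability at most $\prod_{i<l}(b+1)m^{-i}$. Hence our theorems also hold with a retry limit $K\ge k+k^{2/3}$.

### B. Two Basic Estimates

Let $\mathcal F_t$ be the history before slot $t$, let $\mathsf E_t$ be the corresponding conditional expectation, and write $\Delta$ for the increment over slot $t$. Put $v_n:=m^{X_n}$. The conditional probability that the slot is busy, and the conditional collision probability of node $n$, are
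$$\beta_t:=1-\prod_l(1-p_l(t)),\qquad \gamma_n(t):=1-\prod_{l\ne n}(1-p_l(t)).$$
They satisfy
$$\beta_t=\gamma_n+(1-\gamma_n)q/v_n.\tag{1}$$
We write $\bar\beta_I$ for the average of $\beta_t$ over $I$.

**Lemma 1 (Drift and Concentration).**

(a) $q(m\beta_t-1)\le \mathsf E_t\Delta v_n\le qm$.

(b) Let $\xi_t=\sum_n\xi_{n,t}$, where $\xi_{n,t}=0$ if node $n$ is silent. Otherwise let $\xi_{n,t}$ be one of two $\mathcal F_t$-measurable numbers, according to success or collision, both of modulus at most an $\mathcal F_t$-measurable weight $\omega_{n,t}\le1$. Then w.o.p., for all $I$,
$$\Big|\sum_{t\in I}(\xi_t-\mathsf E_t\xi_t)\Big|\le \frac1k\sum_{t\in I}\sum_n p_n(t)\,\omega_{n,t}+k^3 .$$

*Proof.* We have $\mathsf E_t\Delta v_n=q[m\gamma_n-1+(1-\gamma_n)/v_n]$. By (1) this equals $q[m\beta_t-1+(1-mq)(1-\gamma_n)/v_n]$, which gives (a).

For (b), first give every attempting node its collision value, and then add a correction if the slot is a success. The first part is a sum of conditionally independent variables. The second is a single variable bounded by $2$. After centring, each part has conditional moment generating function at most $\exp(4\lambda^2\sum_np_n\omega_{n,t})$ for $|\lambda|\le1/2$. The exponential Markov inequality with $\lambda=\pm1/(8k)$ bounds the failure probability for one interval by $4e^{-k^2/16}$. ∎

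## III. Collision Analysis: Self-Tuning of the Exponent

The central quantity is
$$\Phi_j(t):=\sum_n\min\{1,\;m^{j-X_n(t)}\},\qquad j\in\mathbb Z,$$
a smoothed count of the nodes that will attempt in the next $m^j$ slots. Note that $\Phi_j\le\Phi_{j+1}\le m\Phi_j$ and $\Phi_j\le N$. We show that $\Phi_j\approx R^j$ goes together with a busy fraction $R/m$.

### A. Few Active Nodes Cannot Keep the Channel Busy

The first lemma concerns a single node. It needs no independence between that node and the channel.

**Lemma 2 (Idle Backlog).** Let $0<\nu<1$ and $m^{-\nu}<\theta<1$. For a bounded stopping time $\sigma$, define $Y_\sigma=0$ and $Y_{t+1}=(Y_t+\theta-\beta_t)^+$. Then, for every integer $\tau\ge1$,
$$\mathsf E_\sigma\sum_{t=\sigma}^{\sigma+\tau-1}\frac{p_n(t)}{1+Y_t}\le C\tau^\nu\min\Big\{1,\frac{\tau}{v_n(\sigma)}\Big\}.$$

*Proof.* Put $y_t:=(qm^\nu/\nu)Y_t$ and $W_t:=(v_n(t)+y_t)^\nu$. Write $v=v_n(t)$ and $z=v+y_{t+1}$, both $\mathcal F_t$-measurable. We first move $y$ and then $v$. By concavity,
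$$z^\nu-W_t\ge\nu z^{\nu-1}(y_{t+1}-y_t)\ge qm^\nu z^{\nu-1}(\theta-\beta_t).$$

Again by concavity, a collision increases $z^\nu$ by at least $(m^\nu-1)vz^{\nu-1}$, and a success decreases it by at most $(v-1)z^{\nu-1}$. Using (1) and $qm^\nu\le1$,
$$\mathsf E_tW_{t+1}-z^\nu\ge qz^{\nu-1}\Big[m^\nu\gamma_n-1+\frac{1-\gamma_n}{v}\Big]\ge qz^{\nu-1}(m^\nu\beta_t-1).$$
When the two estimates are added, $\beta_t$ cancels:
$$\mathsf E_t\Delta W\ge q(m^\nu\theta-1)z^{\nu-1}\ge \frac{c\,p_n(t)}{1+Y_t}.$$
The last step uses $z^{\nu-1}\ge1/z$ and $z\le Cv(1+Y_t)$.

Start from any stopping time in the window at which $v_n\le\tau$. By Lemma 1(a), Jensen's inequality and $Y_t\le\tau$, the conditional mean of $W_{\sigma+\tau}$ is at most $C\tau^\nu$. So the rest of the sum has conditional mean at most $C\tau^\nu$. This settles the case $v_n(\sigma)\le\tau$.

If $v_n(\sigma)>\tau$, the terms up to the first success total at most $\tau/v_n(\sigma)$. A success occurs in the window with probability at most $\tau/v_n(\sigma)$, and after it $v_n=1$. ∎

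**Lemma 3 (Upper Law).** Fix $\delta>0$, $R\in(1,m)$ and $\theta\in(R/m,1)$. W.o.p., for every $j\in[\delta k,k]$, every interval with $|I|\ge m^j/k$ on which $\Phi_j\le R^j$ satisfies $\bar\beta_I\le\theta$.

*Proof.* Choose $\nu$ and $\theta'$ with $R/m<m^{-\nu}<\theta'<\theta$, and let $\epsilon=(\theta-\theta')/3$. Cut $I$ into blocks of length $\tau=\lfloor m^j/k^2\rfloor$. There are at least $k$ full blocks and one remainder.

On a block starting at $\sigma$, define $Y$ with the parameter $\theta'$. Since $Y\ge0$ and $\beta_t\le\sum_np_n(t)$,
$$\sum_t(\beta_t-\theta')\le\sum_t(\beta_t-\theta'-Y_t)^+\le2\sum_t\sum_n\frac{p_n(t)}{1+Y_t}.$$
By Lemma 2, the right side has conditional mean at most $C\tau^\nu\Phi_j(\sigma)$.

Call the block bad if $\Phi_j(\sigma)\le R^j$ and its average of $\beta_t$ exceeds $\theta'+\epsilon$. Given the past, this has probability at most $C\tau^{\nu-1}R^j\le T^{-c}$, because $Rm^\nu<m$. Among $l\ge k$ consecutive blocks, more than $\epsilon l$ are bad with probability at most $2^lT^{-c\epsilon l}$. Otherwise $\bar\beta_I\le\theta'+2\epsilon+1/k\le\theta$. ∎

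### B. Many Active Nodes Keep the Channel Busy

Put $c_d:=(m^2-1)m^{-2d-1}$, so that $\sum_{d\ge1}c_d=1/m$, and define
$$(\mathcal L_\beta\Phi)_j:=\beta(\Phi_{j-1}-\Phi_j)+\Big(1-\frac\beta m\Big)\sum_{d\ge1}c_d(\Phi_{j+d}-\Phi_j).$$

**Lemma 4 (Drift of the Profile).** For $j\ge0$ we have $\mathsf E_t\Delta\Phi_j\ge q_j(\mathcal L_{\beta_t}\Phi)_j$. For $1\le R\le m$, the operator $\mathcal L_\beta$ multiplies the sequence $(R^j)$ by
$$\kappa_R(R-m\beta),\qquad \kappa_R:=\frac{m(R-1)}{R(m^2-R)}.\tag{2}$$

*Proof.* A node below stage $j$ contributes zero to both sides. For any other node put $s=m^{j-X_n}\le1$. Since $\gamma_n\le\beta_t$, its drift is at least
$$q_js\big[-\beta_t(1-1/m)s+(1-\beta_t)(1-s)\big].$$
Summing geometric series gives $\sum_dc_d(\min\{1,m^ds\}-s)=s(1-s)$. With this identity, the displayed expression is exactly the node's contribution to $q_j(\mathcal L_{\beta_t}\Phi)_j$. Formula (2) follows from $\sum_dc_d(R^d-1)=m(R-1)/(m^2-R)$. ∎

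Only attempts from stages at least $j$ change $\Phi_j$, each by at most one. Their conditional mean number is at most $q_j\Phi_j$. This supplies the weights whenever Lemma 1(b) is applied to $\Delta\Phi_j$.

**Lemma 5 (Lower Law).** Fix $\delta\in(0,1)$, $R\in(1,m)$ and $\theta<R/m$, and let $j=\lceil\delta k\rceil$. W.o.p., every interval on which $\Phi_j\ge R^j$ satisfies $\sum_{t\in I}\beta_t\ge\theta|I|-T^{3\delta}$.

*Proof.* When $\Phi_0>k^2$, we have $\beta_t\ge1-e^{-qk^2}$, and a success has probability at most $e^{-ck^2}$. Only a success can increase $\Phi_0$, and by at most one. So w.o.p., once $\Phi_0$ has fallen to $k^2$ or below, it stays at most $k^2+1$. Before that time $\beta_t\ge\theta$. We may therefore assume $\Phi_0\le k^2+1$ on $I$.

Define
$$G(z):=\Big(\frac1{z+k}+R^{-j}\Big)^{-1},\qquad\Psi_i:=G(\Phi_i),\qquad V:=\sum_{i=1}^jq_i^{-1}\log\Psi_i .$$
Then $1\le\Psi_{i+1}/\Psi_i\le m$ and $0\le V\le Ckm^j$.

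We have $(\log G)''(z)\ge-(z+k)^{-2}$ and $\Phi_i(t+1)\ge\Phi_i(t)/m$. Also $\mathsf E_t(\Delta\Phi_i)^2\le q_i\Phi_i+q_i^2\Phi_i^2$. Concavity of $G$ gives $G'(\Phi_i)(\mathcal L_\beta\Phi)_i\ge(\mathcal L_\beta\Psi)_i$. Taylor's formula and Lemma 4 now yield
$$q_i^{-1}\,\mathsf E_t\Delta\log\Psi_i\ge(\mathcal L_{\beta_t}\Psi)_i/\Psi_i-C(1/k+q_i).$$

Put $R_t:=(\Psi_j/\Psi_0)^{1/j}\in[1,m]$. Observe that
$$\prod_{i=1}^j\frac{\Psi_{i+d}}{\Psi_i}=\prod_{l=1}^d\frac{\Psi_{j+l}}{\Psi_l}\ge R_t^{jd}m^{-d^2}.$$
The inequality of arithmetic and geometric means therefore gives
$$\frac1j\sum_{i=1}^j\frac{\Psi_{i-1}}{\Psi_i}\ge\frac1{R_t},\qquad\frac1j\sum_{i=1}^j\frac{\Psi_{i+d}}{\Psi_i}\ge R_t^d-\frac{d^2m^d\ln m}{j}.$$
Since $\sum_dc_dd^2m^d<\infty$, formula (2) shows that, in every configuration,
$$\mathsf E_t\Delta V\ge j\kappa_{R_t}(R_t-m\beta_t)-C.$$

On $I$ we have $R^j/2\le\Psi_j\le R^j$ and $1\le\Psi_0\le2k^2$, so $R_t=R+o(1)$ uniformly. By Azuma's inequality, w.o.p. the martingale part of $V$ changes by at most $Ck^2m^j\sqrt{|I|}$ over every interval. Consequently
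$$\sum_{t\in I}\big(R-m\beta_t-o(1)\big)\le Ckm^j\sqrt{|I|}.$$
For any fixed $\epsilon>0$, the right side is at most $\epsilon|I|+C_\epsilon k^2m^{2j}$. Finally, $k^2m^{2j}=o(T^{3\delta})$. ∎

### C. Closing the Loop

It remains to exclude long busy spells that push too many nodes upward. We use a maximum principle.

**Lemma 6 (Barrier).** For each $R\in(\rho,m)$ there is $c>0$ such that, w.o.p.,
$$\Phi_j(t)+k^4\ge L_j:=cNR^{j-k}\qquad\text{for all } j\le k,\ t\le bT .$$

*Proof.* Choose $\rho<R'<R''<R$ and put $\eta:=\kappa_R(R-R'')/5<1$. Fix $D$ with $\sum_{d>D}c_dR^d\le\eta$.

Draw in advance the length of each node's first sojourn in stage $k-D$. These lengths are independent, and each exceeds $bT$ with probability bounded away from zero. By Chernoff's bound, w.o.p. $\Phi_{k-D}\ge2cN$ throughout, for some $c\in(0,1/2]$. This defines $c$ and proves the claim for $j\ge k-D$.

Write $\tilde\Phi=\Phi+k^4$. Suppose that the first violation occurs at time $t_1$ and level $j<k-D$. Then $L_j>k^4$, which forces $j\ge\delta k$ for a fixed $\delta>0$. It follows that $2L_j\le\rho^{j+o(k)}\le(R')^j$.

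Let $t_0<t_1$ be the last time at which $\tilde\Phi_j>(1+\eta)L_j$. It exists because $\Phi_j(0)=N$. Lemma 1(b), applied to the single slot $t_0$, gives $\tilde\Phi_j(t_0+1)\ge(1+\eta/2)L_j$.

On $I=\{t_0+1,\dots,t_1-1\}$ we have $\tilde\Phi_j\le(1+\eta)L_j$, and $\tilde\Phi_i\ge L_i$ for all $i\le k$. Hence, by (2),
$$(\mathcal L_{\beta_t}\Phi)_j=(\mathcal L_{\beta_t}\tilde\Phi)_j\ge L_j\,[\kappa_R(R-m\beta_t)-3\eta].$$
Lemmas 4 and 1(b) then give
$$-\eta L_j/2\ge\tilde\Phi_j(t_1)-\tilde\Phi_j(t_0+1)\ge q_jL_j|I|\,[\kappa_R(R-m\bar\beta_I)-4\eta]-k^3 .$$

If $|I|<m^j/k$, the right side is at least $-o(L_j)$. Otherwise Lemma 3 gives $m\bar\beta_I\le R''$, so the right side is at least $-k^3$. Both cases are contradictory. ∎

**Theorem 1 (Self-Tuning Principle).** Assume A.1–A.3 and let $\epsilon>0$. W.o.p., every interval satisfies
$$\sum_{t\in I}\beta_t\ge(\gamma-\epsilon)|I|-T^\epsilon,\tag{3}$$
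and every interval with $|I|\ge T/k$ satisfies $\bar\beta_I\le\gamma+\epsilon$. In particular, for each $t>0$, the fraction of busy slots in $[0,tT)$ converges in probability to $\gamma=m^{-\alpha}$.

*Proof.* We may assume that $\epsilon$ is small. The upper bound is Lemma 3 with $j=k$, since $\Phi_k\le N=\rho^{k+o(k)}$.

For (3), put $\delta=\epsilon/3$ and choose $R_1\in(1,\rho)$ with $R_1/m>\gamma-\epsilon$. Take $R>\rho$ so close to $\rho$ that $\rho R^{\delta-1}>R_1^\delta$. Lemma 6 gives $\Phi_j\ge R_1^j$ throughout for $j=\lceil\delta k\rceil$, and Lemma 5 applies. Azuma's inequality replaces $\beta_t$ by the indicator of a busy slot. ∎

**Remark 1.**

**R1.1** [Answer to **Q1**] The formula $\alpha=-(\log\gamma)/\log m$ of [1] survives, but $\gamma$ is now set by the age of the network. It does not depend on $q$, and it exceeds $1/m$.

**R1.2** We record a consequence for later use. Fix $\epsilon<1/4$ with $m(\gamma-2\epsilon)>1$. Let $\tau^*$ be the first time $t$ at which either $t\ge bT$ or (3) fails for an interval in $[0,t]$. Intervals before $\tau^*$ satisfy
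$$\sum_{t\in I}(m\beta_t-1)\ge c|I|-mT^{1/4}.\tag{4}$$
Suppose $m^j\ge T^{1/4}$ and that a node is below stage $j$ at a stopping time $\sigma$. Lemma 1(a), optional stopping and (4) give
$$\mathsf E_\sigma[\text{time until the node reaches stage } j \text{ or } \tau^* \text{ occurs}]\le Cm^j.\tag{5}$$

## IV. Aging Analysis: Arcsine Insights

### A. A Renewal Pair

Let $\mathcal B$ be the pure birth process on $\mathbb Z$ with rates $q_j$ that starts from $-\infty$ at time $0$. Let $f_j$ be the density of the time at which it leaves $j$. Denoting Laplace transforms by a hat,
$$f_j(t)=q_j\mathsf P[\mathcal B(t)=j],\qquad\hat f_j(\lambda)=\prod_{i\le j}(1+\lambda/q_i)^{-1}.$$
Our limits are expressed through
$$u(t):=\sum_{j\in\mathbb Z}\rho^{-j}e^{-\gamma q_jt},\qquad w(t):=c_w\sum_{j\in\mathbb Z}\gamma^je^{-q_jt}.$$

**Lemma 7 (Renewal Pair).**

(a) The constant $c_w>0$ can be chosen so that $u*w\equiv1$ on $(0,\infty)$. With this choice, $w=c_*\sum_j\rho^jf_j$ a.e. for some $c_*>0$.

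(b) Each of $t^{1-\alpha}u(t)$ and $t^\alpha w(t)$ stays within the factors $1\pm\epsilon_m$ of a constant, where $\epsilon_m:=2\sum_{l\ge1}|\Gamma(1+2\pi\mathrm il/\ln m)|$. In particular $\epsilon_2<9.9\times10^{-6}$.

(c) As $j\to-\infty$, $f_j*u\to u$ locally uniformly on $(0,\infty)$.

The proof is in Appendix A.

### B. The Stage Distribution

We track rewards along with stages. The *reward* $x_n(t)$ is one of the following.

- **Airtime:** each busy slot is divided equally among the nodes that attempt in it.
- **Packets:** a node receives one unit for each success.

In both cases only attempting nodes are rewarded, and $\sum_nx_n(t)\le1$. Put
$$Z_n(t):=\frac NT\sum_{s<\lfloor tT\rfloor}x_n(s),\qquad\langle g\rangle^N_t:=\frac1N\sum_ng(Z_n(t)),$$
$$\pi^N_j[g](t):=\frac1N\sum_ng(Z_n(t))\,\mathbf 1\{X_n(\lfloor tT\rfloor)=k+j\}.$$
Limits of processes are in law, for locally uniform convergence on $[0,\infty)$. They are denoted by dropping the superscript $N$.

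**Lemma 8 (Fluid Limit).** Let $g\ge0$ be bounded, nondecreasing and Lipschitz. The processes $\langle g\rangle^N$ and $\pi_j^N[g]$ are tight with continuous limits. Every joint subsequential limit satisfies
$$\pi_j[g]=c_*\rho^j\,f_j*u*\mathrm d\langle g\rangle,\tag{6}$$
where the measure $\mathrm d\langle g\rangle$ includes an atom $g(0)$ at the origin.

*Proof.* The process $\langle g\rangle^N$ changes by $O(1/T)$ per slot, so it is tight with Lipschitz limits.

A node in stage $k+j$ attempts with probability $q_j/T$, and its collision probability is $\beta_t+O(1/T)$. One attempt changes $g(Z_n)$ by $O(N/T)=o(1)$. Thus the drift of $\pi_j^N[g]$ per slot is
$$T^{-1}\big(\beta_tq_{j-1}\pi^N_{j-1}[g]-q_j\pi^N_j[g]+o(1)\big).$$
Its martingale part has variance $O(1/N+1/T)$ over the horizon. This proves tightness. By Theorem 1, every limit solves
$$\frac{\mathrm d}{\mathrm dt}\pi_j[g]=\gamma q_{j-1}\pi_{j-1}[g]-q_j\pi_j[g],\qquad\pi_j[g](0)=0.\tag{7}$$

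We next show that no mass escapes, including $g\equiv1$ in the subsequence. By Lemma 1(a), a node is above stage $k+l$ at a given time with probability $O(m^{-l})$.

By (5), the mean time that a node spends below stage $k-l$ before $\tau^*$ is at most $Cm^{k-l}$ times one plus its mean number of entries into stage $k-l$. The mean number of entries is at most $q_{k-l-1}$ times the mean time spent in stage $k-l-1$. In units of $T$, the limiting mean time below stage $k-l$ is therefore at most
$$Cm^{-l}+C\,\mathsf E\int_0^b\pi_{-l-1}[1](t)\,\mathrm dt .$$
This tends to zero as $l\to\infty$, because $\sum_j\pi_j[1]\le1$. Hence $\sum_j\pi_j[g](t)=\langle g\rangle_t$ for a.e. $t$.

Laplace transformation of (7) shows that the transform of $\pi_j[g]$ is $A(\lambda)\rho^j\hat f_j(\lambda)$, with $A$ independent of $j$. Sum over $j$ and use $\lambda\hat u\hat w=1$. This identifies $A$ as the transform of $c_*u*\mathrm d\langle g\rangle$. ∎

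**Theorem 2 (Aging Principle).** Assume A.1–A.3 and let $0<s<t$. The following limits hold in probability.

(a) The fraction of nodes in stage $k+j$ at time $tT$ converges to $\pi_j(t):=c_*\rho^j(f_j*u)(t)$, and $\sum_j\pi_j(t)=1$.

(b) The fraction of nodes with no success between times $sT$ and $tT$ converges to
$$\int_0^su(r)\,w(t-r)\,\mathrm dr.\tag{8}$$

For $m=2$, the limit (8) agrees, to within a relative error of $4\times10^{-5}$, with
$$\frac{\sin\pi\alpha}{\pi}\int_0^{s/t}x^{\alpha-1}(1-x)^{-\alpha}\,\mathrm dx .$$

*Proof.* Part (a) is Lemma 8 with $g\equiv1$, together with Lemma 7(a).

For (b), follow the nodes that are in stage $k+j$ at time $sT$, and delete each one at its next success. By the drift calculation above, their stage fractions converge to the solution of the differential equations in (7) that starts from mass $\pi_j(s)$ at $j$ and has no inflow into $j$. At time $t$ its mass at $i\ge j$ is
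$$\pi_j(s)\,\gamma^{i-j}\,\mathsf P[\mathcal B \text{ moves from } j \text{ to } i \text{ in time } t-s].$$
We may sum over $i$ and $j$, since (a) excludes loss of mass at times $s$ and $t$. Now
$$\pi_j(s)=c_*q\gamma^j\int_0^su(r)\,\mathsf P[\mathcal B(s-r)=j]\,\mathrm dr,\qquad w(r)=c_*q\,\mathsf E\gamma^{\mathcal B(r)}\ \text{ a.e.}$$
The Markov property of $\mathcal B$ gives (8). For the last statement, divide (8) by $(u*w)(t)=1$ and apply Lemma 7(b). ∎

**Remark 2.**

**R2.1** [Answer to **Q2**] Take binary backoff and a large network. During the second half of the first $N^2$ slots, about one half of the nodes deliver nothing.

**R2.2** For a single renewal process with a regularly varying tail, the arcsine law is the theorem of Dynkin and Lamperti [12, Section 8.6]. Its role as a signature of aging is explained by Ben Arous and Černý [13]. Here the renewal structure is a conclusion, and the interaction chooses its exponent.

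## V. Short-Term Fairness Analysis

### A. No Node Hoards the Channel

Rewards are earned in the low stages, which the fluid limit does not see. The next estimate controls them.

**Lemma 9 (Uniform Reward Bound).** There are stopping times $\tau^\circ$, with $\tau^\circ\ge bT$ w.o.p., and a positive function $h$ with $h(0+)=0$, such that the following holds. For each fixed $\eta\in(0,b]$, all large $k$, every node and every bounded stopping time $\sigma$,
$$\frac NT\,\mathsf E_\sigma\sum_{\sigma\le t\le\sigma+\eta T}x_n(t)\mathbf 1\{t<\tau^\circ\}\le h(\eta).$$

The proof is in Appendix B.

Let $\Delta Z$ be the increment of $Z_n$ over a period of length $\eta$. Expand $(\Delta Z)^r$ as a sum over ordered slots and condition successively, as in Khas'minskii's lemma. One slot contributes at most $N/T=o(1)$, so
$$\mathsf E(\Delta Z)^r\le r!\,(2h(\eta))^{r-1}\,\mathsf E\Delta Z+o(1).\tag{9}$$
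The $o(1)$ removes the stopping at $\tau^\circ$, which is possible because $Z_n\le bN$.

### B. The Distribution of Shares

Let $M_r^N(t):=N^{-1}\sum_nZ_n(t)^r$. In particular, $M_1^N$ is the aggregate reward divided by $T$.

**Theorem 3 (Fairness Principle).** Assume A.1–A.3. For either reward, the processes $M_r^N$ are tight, and every joint subsequential limit satisfies
$$M_r(t)=r!\int_{0<t_1<\dots<t_r<t}\ \prod_{i=2}^r\frac{u(t_i-t_{i-1})}{u(t_i)}\ \mathrm dM_1(t_1)\cdots\mathrm dM_1(t_r).\tag{10}$$
For airtime, $M_1(t)=\gamma t$ and all the $M_r^N$ converge in probability. The empirical distribution of $Z_1(t),\dots,Z_N(t)$ then converges in probability to the unique law with moments (10).

*Proof.* Let $g$ be as in Lemma 8 with $g(0)=0$, and put $G(z)=\int_0^zg$. The process $\langle G\rangle^N$ is tight for the same reason as $\langle g\rangle^N$. We first prove that every joint limit satisfies
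$$\mathrm d\langle G\rangle=\Theta\,\mathrm dM_1,\qquad\Theta:=\frac{u*\mathrm d\langle g\rangle}{u}.\tag{11}$$

Put $\Theta_j:=\pi_j[g]/\pi_j$, which is bounded by $\sup g$. Since $\langle g\rangle$ is Lipschitz and vanishes at zero, $u*\mathrm d\langle g\rangle$ is continuous on $[0,\infty)$. By (6) and Lemma 7(c), $\Theta_j\to\Theta$ as $j\to-\infty$, uniformly on $[a,b]$ for every $a>0$.

Partition $[a,b]$ by points $t_i$ at spacing $\eta$. Write $h=h(\eta)$ and $d_{n,i}=Z_n(t_{i+1})-Z_n(t_i)$. By Taylor's formula and (9),
$$\langle G\rangle^N_b-\langle G\rangle^N_a=\sum_i\frac1N\sum_ng(Z_n(t_i))\,d_{n,i},$$
up to an error $O(h)+o(1)$ in $L^1$.

Replace $g(Z_n(t_i))$ by its average over all nodes that share the stage of node $n$ at time $\lfloor t_iT\rfloor$. By the Markov property and symmetry, the conditional mean of $d_{n,i}$ depends on $n$ only through that stage. The errors made in successive periods are therefore martingale differences. Each is $O(\eta)$, so their sum is $O(\sqrt\eta)$ in $L^2$.

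Fix integers $l<l'$, and classify the nodes by their stage at the start of each period.

- A node above stage $k-l$ attempts during the period with probability $O(\eta m^l)$. By Lemma 9, such nodes contribute $O(m^lh)+o(1)$ in mean over all periods.
- By Lemma 9 and Theorem 2(a), nodes below stage $k-l'$ contribute at most $Ch\sum_i\sum_{j<-l'}\pi_j(t_i)+o(1)$ in mean.
- For each remaining stage $k+j$, the average of $g$ converges to $\Theta_j(t_i)$.

The first two bounds also hold for the contributions of these nodes to $M_1^N$. Passing to the limit along the subsequence gives
$$\mathsf E\Big|\langle G\rangle_b-\langle G\rangle_a-\sum_i\Theta(t_i)\big(M_1(t_{i+1})-M_1(t_i)\big)\Big|$$
$$\le C\Big(\sqrt\eta+m^lh+h\sum_i\sum_{j<-l'}\pi_j(t_i)+\mathsf E\sup_{j\le-l}\sup_{[a,b]}|\Theta_j-\Theta|\Big).$$
Let $l'\to\infty$, then $\eta\to0$, then $l\to\infty$. Since $a$ and $b$ are arbitrary, (11) follows.

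Now take $g(z)=\min\{z,A\}^r$ with $A$ a positive integer. On $[0,b]$,
$$|M_r^N-\langle g\rangle^N|\le\frac{M^N_{r+1}(b)}A,\qquad\Big|\frac{M^N_{r+1}}{r+1}-\langle G\rangle^N\Big|\le\frac{M^N_{r+2}(b)}A .$$
The means of the right sides are $O(1/A)$ by (9). This proves tightness of the $M_r^N$. As $A\to\infty$, the measures $\mathrm d\langle g\rangle$ increase to $\mathrm dM_r$, so (11) becomes
$$\mathrm dM_{r+1}=(r+1)\,\frac{u*\mathrm dM_r}{u}\,\mathrm dM_1 .$$
Iteration gives (10).

For airtime, Theorem 1 gives $M_1(t)=\gamma t$, so all the limits are deterministic. By (9) they satisfy $M_r(b)\le r!\,C^r$. They therefore determine a unique law, and the method of moments applies. ∎

Jain's index [11] of allocations $z_1,\dots,z_N$ is $(\sum z_n)^2/(N\sum z_n^2)$. Let $J_N(\tau)$ be this index for the airtime received in the first $\tau$ slots.

**Corollary 1 (Logarithmic Law of Fairness).** Under A.1–A.3, in probability and locally uniformly in $t>0$,
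$$J_N(tT)\to\frac{t^2}{2\int_0^t\big(U(s)/u(s)\big)\,\mathrm ds},\qquad U(s):=\int_0^su .$$
In particular, let $m=2$, assume A.1 and A.2, and let $\tau=\tau_N$ be any sequence with $1-\log N/\log\tau\to\alpha\in(0,1)$. Then, with probability tending to one,
$$\left|\frac{J_N(\tau)}{1-\log N/\log\tau}-1\right|<2\times10^{-5}.$$

*Proof.* The index is $(M_1^N)^2/M_2^N$, so (10) gives the limit. For $m=2$, Lemma 7(b) shows that $U(s)/u(s)$ is within a factor $(1+\epsilon_2)/(1-\epsilon_2)$ of $s/\alpha$. The limit is thus within the same factor of $\alpha$. Finally, write $\tau=t\,2^k$ with $1\le t<2$. ∎

**Remark 3.**

**R3.1** [Answer to **Q3**] For binary backoff, the index is about $1/2$ after $N^2$ slots and about $0.9$ after $N^{10}$ slots. If $\zeta$ is the mean airtime per node, the squared coefficient of variation is about $\log N/\log\zeta$. It does not decay like a power of $\zeta$.

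**R3.2** Decoupling gives the wrong answer *even when supplied with the correct exponent*. Independent renewal processes with a regularly varying tail of exponent $\alpha$ have Mittag-Leffler shares [15]. Their Jain index is $\Gamma(1+2\alpha)/(2\Gamma(1+\alpha)^2)$, which is $2/\pi$ at $\alpha=1/2$.

The difference comes from the denominators in (10). As the network ages, fewer nodes return to the low stages, while the channel stays equally busy. A return at time $s$ is therefore worth an amount proportional to $1/u(s)$.

**R3.3** If $u$ is replaced by the pure power $t^{\alpha-1}$, the normalized airtime moments become $\prod_{i=1}^{r-1}i\,B(i,\alpha)$, with $B$ the Beta function. They belong to a power-weighted local time. Functionals of this kind occur in Bertoin's work on reinforced Bessel processes [14].

## VI. Concluding Remarks

After a cold start and on polynomial time-scales, the exact backoff chain operates with a tail exponent below one. The same number, $1-\log N/\log\tau$, fixes the busy fraction and the law of starvation. For binary backoff it is also, to high precision, the fairness index of airtime.

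The results have three limitations. They use geometric backoff times and a number of stages that grows with the horizon, so they do not describe the standard's uniform counters with $K=6$. They give no rate of convergence. Finally, although Theorem 2 concerns successful packets, Corollary 1 concerns airtime. By (10), it would extend to packet counts if the aggregate throughput were shown to be asymptotically constant in time and positive. We have not proved this.

## References

[1] J. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155.

[2] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[3] B.-J. Kwak, N.-O. Song and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[4] J. Cho, J.-Y. Le Boudec and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328.

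[5] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991.

[6] L. Barletta, F. Borgonovo and I. Filippini, "The throughput and access delay of slotted-Aloha with exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[7] R. Combes, F. Mathieu and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073.

[8] M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul and C. E. Leiserson, "Adversarial contention resolution for simple channels," *Proc. SPAA*, 2005.

[9] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315.

[10] M. Bredel and M. Fidler, "Understanding fairness and its impact on quality of service in IEEE 802.11," arXiv:0808.3937.

[11] R. Jain, D.-M. Chiu and W. Hawe, "A quantitative measure of fairness and discrimination for resource allocation in shared computer systems," DEC Report TR-301, 1984.

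[12] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge Univ. Press, 1987.

[13] G. Ben Arous and J. Černý, "The arcsine law as a universal aging scheme for trap models," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[14] J. Bertoin, "On the local times of noise reinforced Bessel processes," *Ann. H. Lebesgue*, vol. 5, 2022.

[15] D. A. Darling and M. Kac, "On occupation times for Markoff processes," *Trans. Amer. Math. Soc.*, vol. 84, 1957.

## Appendix

### A. Proof of Lemma 7

**Step 1: The convolution identity.** The function $\hat u(\lambda)=\sum_j\rho^{-j}/(\lambda+\gamma q_j)$ is meromorphic on $\mathbb C\setminus\{0\}$. It has simple poles at the points $-\gamma q_j$, and $\hat u(m\lambda)=\gamma\hat u(\lambda)$. Moreover,
$$q\,\hat u(-q)=\sum_{j\in\mathbb Z}\frac{\rho^{-j}}{\gamma m^{-j}-1}=0 .$$
Indeed, geometric expansion turns the terms with $j\ge0$ into $-\sum_{i,l\ge0}\gamma^{l-i}m^{-i(l+1)}$. It turns the terms with $j=-l-1<0$ into the same absolutely convergent sum with the opposite sign. By scaling, $\hat u$ vanishes at every $-q_j$.

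Let $F$ be either $\sum_j\gamma^j/(\lambda+q_j)$ or $\sum_j\rho^j\hat f_j(\lambda)$. Both are meromorphic on $\mathbb C\setminus\{0\}$, with at most simple poles at the points $-q_j$. Both satisfy $F(m\lambda)=F(\lambda)/\rho$; for the second, use $\hat f_j(m\lambda)=\hat f_{j+1}(\lambda)$.

Thus $\lambda\hat uF$ is a meromorphic function on the torus $(\mathbb C\setminus\{0\})/m^{\mathbb Z}$ with at most one simple pole. Such a function is constant, and here the constant is positive. This proves (a), since $u*w$ is continuous on $(0,\infty)$.

**Step 2: The oscillation.** For $0<s<1$ and $x>0$, Poisson summation gives
$$\sum_j(xm^{-j})^se^{-xm^{-j}}=\frac1{\ln m}\sum_{l\in\mathbb Z}\Gamma\Big(s+\frac{2\pi\mathrm il}{\ln m}\Big)x^{-2\pi\mathrm il/\ln m}.$$
The ratio $|\Gamma(s+\mathrm iy)|/\Gamma(s)=\prod_{n\ge0}(1+y^2/(s+n)^2)^{-1/2}$ increases with $s$, so it is at most $|\Gamma(1+\mathrm iy)|$. Taking $s=1-\alpha$ and $s=\alpha$ proves (b). The numerical value follows from $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$.

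**Step 3: The approximate identity.** The density $f_j$ has second moment $O(q_j^{-2})$. Hence $f_j(t)\le q_j\int_t^\infty f_j\le C/(q_jt^2)$. As $j\to-\infty$, $f_j$ therefore concentrates at zero and tends to zero uniformly away from zero. Since $u$ is continuous on $(0,\infty)$ and integrable at zero, (c) follows. ∎

### B. Proof of Lemma 9

Choose $R\in(\rho,m)$ with $R^{\alpha/2}<\rho$, and put $j_0:=\lceil(1-\alpha/2)k\rceil$. For $j\ge j_0$, the barrier $L_j$ of Lemma 6 is at least $T^c$. Also $\lim N^{1/j_0}<m$. Lemma 3 at level $j_0$ therefore gives, w.o.p.,
$$\bar\beta_I\le1-c\qquad\text{whenever }|I|\ge m^{j_0}.\tag{12}$$

**Step 1: The high stages are crowded.** We claim that, for a constant $C_1$, w.o.p.
$$\#\{n:X_n(t)=j\}\ge cNR^{j-k}\qquad\text{for } j_0\le j\le k,\quad C_1m^j\le t\le bT.\tag{13}$$

Put $\ell=\lceil C_1m^j\rceil$. Let $e$ be the number of entries into stage $j$ during $[t-\ell,t)$, and let $I_1$ consist of the first $\lceil m^j\rceil$ slots of this interval.

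Let $s$ be a time in $I_1$ or at its end, and let $S$ be the set of nodes below stage $j$ at time $s$. We show that
$$|S|\le2e+k^4.\tag{14}$$
Consider $\sum_{n\in S}m^{-j}v_n$, with each term stopped when its node reaches stage $j$. It increases by at most $|S|$ between $s$ and $t$.

Suppose that more than half of $S$ has not reached stage $j$ by time $t$. Apply Lemma 1(a) and (4) to each node. For $C_1$ large, the accumulated drift is then at least $3|S|$. Lemma 1(b), with weights $m^{1-j}v_n$ on the unstopped terms, bounds the deviation from the drift by $O(|S|/k)+k^3$. This is impossible when $|S|\ge k^4$, and (14) follows.

We next show that $e\ge cL_j$. This is clear if $2e+k^4\ge L_j/4$. Otherwise Lemma 6 and (14) give, throughout $I_1$,
$$F:=\sum_{n:\,X_n\ge j}m^{j-X_n}\ge L_j/2 .$$
Apply Lemma 1(b) to the successes from stages at least $j$, each weighted by $\min\{1,L_j/(2F)\}$. By (12), their number in $I_1$ is at least
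$$q_j\frac{L_j}2\sum_{s\in I_1}\Big(1-\beta_s-\frac1k\Big)-k^3\ge cL_j .$$
After each such success, the node either re-enters stage $j$ during $I_1$ or is below stage $j$ at the end of $I_1$. By (14), there are at most $3e+k^4$ such successes. So again $e\ge cL_j$.

The sojourn lengths that follow successive entries into stage $j$ after time $t-\ell$ can be drawn from an i.i.d. geometric sequence. Each exceeds $\ell$ with probability $(1-q_j)^\ell\ge c$. Chernoff's bound for the first $\lceil cL_j\rceil$ of them proves (13).

**Step 2: An initial bound.** Let $\tau^\circ$ be the minimum of $\tau^*$ from R1.2 and the first time at which (13) fails. Let $H_j$ be the least constant such that, for all nodes and bounded stopping times $\sigma$,
$$\mathsf E_\sigma\sum_{\sigma\le t<\sigma+m^j}x_n(t)\mathbf 1\{t<\tau^\circ\}\le H_j .$$

Apply Lemma 2 with $\theta=\gamma-\epsilon$ and $m^{-\nu}=\gamma-2\epsilon$. By (3), $Y_t\le T^\epsilon$ before $\tau^\circ$. Hence $H_j\le CT^\epsilon m^{\nu j}$.

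Put $\lambda:=R/m\in(\gamma,1)$. Note that $Nm^{\alpha j}/T=\gamma^{k-j}e^{o(k)}$ and $k-j_0\sim\alpha k/2$. We may therefore choose the $\epsilon$ defining $\tau^*$ so small that, for every fixed $D$ and large $k$,
$$H_j\le(T/N)\lambda^{k-j}\qquad\text{for } j_0\le j<j_0+D.\tag{15}$$

**Step 3: Recursion over time-scales.** Fix $j\in[j_0,k-D]$. Starting at $\sigma$, run the following trial for node $n$, abandoning the procedure at $\tau^\circ$.

1. Wait until the node is in stage $0$. After $k$ collisions its attempt probability is at most $1/T$, so the mean reward of this phase is $O(k)$.
2. Wait until it reaches stage $j$. Cut this phase into blocks of $\lceil m^j\rceil$ slots. By (5), its mean reward is at most $CH_j$.
3. If the node stays silent for the next $\lceil C_1m^j\rceil$ slots, stop. Otherwise start a new trial after its attempt.

The third phase ends the procedure with probability at least $c$. The mean reward of all the trials is thus at most $C_0(H_j+k)$, where $C_0$ does not depend on $D$.

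If the procedure stops before $\tau^\circ$, then by (13) the node shares its stage with at least $cNR^{j-k}$ nodes, itself included. These nodes have equal conditional expected rewards, and together they receive at most one unit per slot. So the node's expected reward in the following $\lceil m^{j+D}\rceil$ slots is at most $Cm^{j+D}R^{k-j}/N$. We conclude that
$$H_{j+D}\le C_0(H_j+k)+Cm^D(T/N)\lambda^{k-j}.$$

Choose $D$ with $C_0\lambda^D\le1/2$. Since $\lambda>\gamma$, we have $k\le(T/N)\lambda^{k-j}$. Induction from (15) gives $H_j\le C(T/N)\lambda^{k-j}$ for all $j_0\le j\le k$. This proves the lemma with $h(\eta)=C\eta^{\,1-\log_mR}$, where $C$ depends on $b$. ∎
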